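# The Bias–Imbalance Trade-off in Fairness-aware Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-biased binning cuts a sorted attribute into $k$ buckets whose group ratios all lie within $\varepsilon$ of the overall ratios. It is optimal if its *imbalance*, the size difference between its largest and smallest buckets, is minimum. Earlier work asks how to compute this optimum. We ask how large it is, and determine it asymptotically for random samples with many buckets.

The bias of equal-size binning consists of a population term and a noise term. We prove that vanishing relative imbalance can reduce the noise term by a factor of exactly $\sqrt2$, for any number of groups and any group ratios. At this point the trade-off has a sharp knee. When the groups have the same distribution, any smaller reduction costs relative imbalance at most $k^{-1/3}$, up to rounding, whereas a reduction by $F>\sqrt2$ costs $F^2/2-1$. We also find the exact exponent of the cost of the smaller reductions. It is piecewise linear with infinitely many pieces.

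An algorithm that runs in linear time after sorting attains these bounds, together with the optimal exponent for the price of fairness. Finally, we show that the limit of $\sqrt2$ disappears when three attributes are binned jointly.

## 1 Introduction

Equal-size binning can produce buckets in which a demographic group is over- or under-represented. Asudeh et al. [1] therefore introduced $\varepsilon$-biased binning, which moves the boundaries until every bucket has nearly the overall group ratios, while keeping the bucket sizes as equal as possible. In their experiments, a moderate reduction in bias was almost free and a large one was expensive. They suggest choosing $\varepsilon$ at the knee of this trade-off. Rathod et al. [2], however, paid a price of fairness of 29% to reduce the bias on mortgage data from 9.6% to 8%.

These observations raise a question that appears not to have been studied: *how much bias can be removed for free, and what does the rest cost?*

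> **Example 1.** A platform publishes a score for $10^6$ people in $1000$ equal-size buckets. There are two equally large groups with the same score distribution. Sampling noise alone makes some buckets unbalanced, and the leading-order formula for the worst bias gives 5.9%. Our asymptotic results place the knee at 4.2%. They also say that halving the bias forces some bucket to double in size.

We answer the question for independent samples. Let $s=n/k$. Equal-size binning has bias $\Delta+(1+o(1))\nu$, where $\Delta$ is the largest disparity in the population and $\nu$ is a noise level. The noise level depends on the number $N$ of buckets that compete to be the worst. For identically distributed groups, $\Delta=0$ and $N=k$. Table 1 summarizes the answer.

**Table 1.** Optimal costs at $\varepsilon=\Delta+\sqrt\alpha\,\nu$. Imbalances are given up to an additive two tuples.

| Range | Imbalance divided by $s$ | $k\times{}$price of fairness |
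|---|---|---|
| $\alpha>1$ | $0$ | $0$ |
| $2/3\le\alpha<1$ | $N^{-\alpha+o(1)}$ | $N^{1-\alpha+o(1)}$ |
| $1/2<\alpha<2/3$ | $N^{-\gamma(\alpha)+o(1)}$, with $\gamma(1/2)=1/3$ | $N^{1-\alpha+o(1)}$ |
| $0<\alpha\le1/2$ | $\frac1{2\alpha}-1+o(1)$ | $N^{1-\alpha+o(1)}$ |

The proofs track the positions of the boundaries modulo $s$. If bucket sizes are nearly equal, this residue changes slowly. A rare fluctuation in the data forbids an arc of residues at one location, and a binning fails when several nearby fluctuations together forbid every residue. Each number of cooperating fluctuations gives one linear piece of $\gamma$. The knee is where a single fluctuation suffices.

Section 2 states the result, and Section 3 develops the probability estimates. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. Section 6 considers several attributes.

## 2 Preliminary

### 2.1 Data Model

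The dataset consists of $n=ks$ independent, identically distributed tuples, where $s$ is an integer. Each tuple has a continuously distributed attribute and belongs to one of $\ell\ge2$ groups, with $\ell$ fixed. Only the order of the attribute values matters, so we replace the attribute by its quantile $y\in[0,1]$.

Let $p_l(y)$ be the probability of group $l$ at quantile $y$, and let $r_l=\int_0^1p_l$. We assume that the functions $p_l$ are fixed, positive, and Lipschitz.

A *direction* is a pair $a=(l,\tau)$ with $\tau\in\{-1,1\}$. Define
$$f_a(y)=\tau\,(p_l(y)-r_l),\qquad \Delta=\max_{a,y}f_a(y).$$
We treat two settings together.

**(I) Equal distributions.** Every $p_l$ is constant, so $\Delta=0$. Let $A$ be the set of all directions, let $y_0$ be arbitrary, and put $N=k$.

**(II) Different distributions.** The value $\Delta>0$ is attained at a single quantile $y_0$. Let $A=\{a:f_a(y_0)=\Delta\}$. We assume that, for some $\kappa\ge1$, every $a\in A$ satisfies $\Delta-f_a(y)=\Theta(|y-y_0|^\kappa)$. Put $N=k\,s^{-1/(2\kappa)}$.

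For example, a nondegenerate smooth interior maximum has $\kappa=2$, and an endpoint maximum with nonzero slope has $\kappa=1$.

In both settings, let
$$\sigma^2=\max_{(l,\tau)\in A}p_l(y_0)(1-p_l(y_0)),\qquad \nu=\sigma\sqrt{\frac{2\ln N}{s}},$$
and let $a^*\in A$ attain the maximum. All limits are taken with
$$N\to\infty,\qquad s/\ln N\to\infty,\qquad \ln k=O(\ln N).$$
In (I), this only requires $k\to\infty$ and $s/\ln k\to\infty$. In (II), it holds for $k\asymp n^\xi$ with $1/(2\kappa+1)<\xi<1$. We write *whp* for "with probability tending to one."

### 2.2 Problem Definition

Sort the tuples. For integer *positions* $t<t'$, the interval $(t,t']$ consists of tuples $t+1,\dots,t'$. If $\mathcal G_l$ is the set of tuples in group $l$, the bias of an interval $I$ is
$$\beta(I)=\max_l\left|\frac{|I\cap\mathcal G_l|}{|I|}-\frac{|\mathcal G_l|}{n}\right|.$$

**Definition 1** ([1]). A $k$-binning $\mathcal B$ partitions $(0,n]$ into $k$ nonempty intervals, called buckets. Its bias is the largest bias of a bucket, and it is *$\varepsilon$-biased* if this is at most $\varepsilon$. Its imbalance and price of fairness are
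$$W(\mathcal B)=\max_{B\in\mathcal B}|B|-\min_{B\in\mathcal B}|B|,\qquad \mathrm{PoF}(\mathcal B)=\frac1n\sum_{B\in\mathcal B}\big||B|-s\big|.$$

We call $\big||B|-s\big|$ the *deviation* of $B$, and we call an interval *fair* if its bias is at most $\varepsilon$. As observed in [1], a union of adjacent fair intervals is fair, because its ratios are weighted averages of theirs.

**Problem 1.** Determine the minima $W^*$ and $\mathrm{PoF}^*$ of these two costs over all $\varepsilon$-biased $k$-binnings.

### 2.3 The Trade-off Curve

For integers $m\ge2$, define
$$\gamma_m(\alpha)=\frac1{m-1}\left(\frac{2\alpha m^2}{2m-1}-1\right),\qquad \gamma(\alpha)=\inf_{m\ge2}\gamma_m(\alpha).$$
Direct calculation shows that $\gamma_m(\alpha)\le\gamma_{m+1}(\alpha)$ exactly when
$$\alpha\le\alpha_m:=\frac{4m^2-1}{6m^2+2m-2}.$$
The sequence $\alpha_1,\alpha_2,\alpha_3,\ldots=\frac12,\frac{15}{26},\frac{35}{58},\ldots$ increases to $\frac23$. Also, $\gamma_m(\alpha)\to\alpha$ as $m\to\infty$. Hence $\gamma=\gamma_m$ on $[\alpha_{m-1},\alpha_m]$, and $\gamma(\alpha)=\alpha$ on $[\frac23,1]$. In particular, $\gamma$ is continuous and strictly increasing on $[\frac12,1]$, with $\gamma(\frac12)=\frac13$ and $\gamma(\alpha)\le\alpha$.

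**Theorem 1.** *Fix $\alpha,\delta>0$ and let $\varepsilon=\Delta+\sqrt\alpha\,\nu$. The following hold whp.*

1. *If $\alpha>1$, then $W^*=0$.*
2. *If $\frac12<\alpha<1$, then $sN^{-\gamma(\alpha)-\delta}\le W^*\le sN^{-\gamma(\alpha)+\delta}+2$.*
3. *If $\alpha\le\frac12$, then $\left|W^*/s-\left(\frac1{2\alpha}-1\right)\right|\le\delta$.*
4. *If $\alpha<1$, then $N^{1-\alpha-\delta}\le k\cdot\mathrm{PoF}^*\le N^{1-\alpha+\delta}$.*

*A single binning satisfying the applicable upper bounds is found whp in $O(\ell n)$ time after sorting.*

Let $\beta_{\rm eq}$ be the bias of equal-size binning. Parts 1 and 2 show that $(\beta_{\rm eq}-\Delta)/\nu\to1$ in probability. Applying parts 2 and 3 on either side of $\alpha=\frac12$ gives the following.

**Corollary 2.** *Let $\beta^*$ be the least bias of a $k$-binning with imbalance at most $\omega$, where $sN^{-1/3}+2\le\omega=o(s)$. Then*
$$\frac{\beta^*-\Delta}{\beta_{\rm eq}-\Delta}\longrightarrow\frac1{\sqrt2}\quad\text{in probability.}$$

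## 3 Sampling Noise in the Buckets

Fix $\alpha>0$ and put
$$h=\lceil s/\ln N\rceil,\qquad \Lambda=2+1/\alpha.$$
We will repeatedly use $h=o(s)$, $\nu=o(1)$, and $s^{-1/2}=o(\nu)$. All error terms are uniform over positions.

### 3.1 Separating noise from disparity

Let $y_i$ be the quantile of the $i$-th sorted tuple. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities show that, with probability $1-O(e^{-2k})$,
$$\max_i|y_i-i/n|\le s^{-1/2},\qquad \max_l\big||\mathcal G_l|/n-r_l\big|\le s^{-1/2}.$$
In the probability estimates below, we condition on any values $y_i$ satisfying the first inequality, so that the group labels are independent. We do not condition on the second event, but only intersect it with the other whp events.

For $a=(l,\tau)$, define
$$X_i^a=\tau\big(\mathbf 1\{i\in\mathcal G_l\}-p_l(y_i)\big),\qquad Y_a(I)=\sum_{i\in I}X_i^a.$$
Then whp every interval satisfies
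$$\beta(I)=\max_a\frac1{|I|}\Big(Y_a(I)+\sum_{i\in I}f_a(i/n)\Big)+O(s^{-1/2}).\tag{1}$$

**Lemma 3.** *There are deterministic intervals $J\subseteq Z$ with $|J|=\Theta(sN)$ and $|Z|\le sN^{1+o(1)}$ such that $\operatorname{Var}X_i^a\le\sigma^2+o(1)$ for $i\in Z$ and $a\in A$, and $\operatorname{Var}X_i^{a^*}=\sigma^2+o(1)$ for $i\in Z$. Moreover, whp:*

*(a) $|Y_a(I)|=O(\sqrt s)$ for every direction $a$ and every interval with $|I|\le2h$.*

*(b) Every interval $I\subseteq J$ has $\beta(I)\ge\Delta+Y_{a^*}(I)/|I|-o(\nu)$.*

*(c) If $s/2\le|I|\le\Lambda s$ and $\beta(I)>\Delta$, then $I\subseteq Z$ and*
$$\beta(I)\le\Delta+\max_{a\in A}Y_a(I)/|I|+o(\nu).$$

*Proof.* Fix a direction and a starting position. By Hoeffding's maximal inequality, the next $v$ partial sums are all at most $\sqrt{2v\ln k}$ in absolute value, except with probability $2k^{-4}$. Apply this at each of the $O(k\ln N)$ multiples of $h$, once with $v=3h$ and once with $v=\lceil\Lambda s\rceil+h$.

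An interval sum is a difference of two partial sums from the preceding multiple of $h$. Since $\ln k=O(\ln N)$, the first choice of $v$ gives (a). The second gives
$$|Y_a(I)|/|I|=O(\nu)\qquad\text{whenever }s/2\le|I|\le\Lambda s.\tag{2}$$

In setting (I), take $J=Z=(0,n]$ and use (1). In setting (II), take
$$J=\{i:|i/n-y_0|\le s^{-1/(2\kappa)}\},\qquad Z=\{i:|i/n-y_0|\le K\nu^{1/\kappa}\}$$
for a large constant $K$. The size and variance claims follow from these definitions. On $J$ we have $f_{a^*}(i/n)\ge\Delta-O(s^{-1/2})$, which gives (b).

For (c), let $a$ attain the maximum in (1). By (2), some $i\in I$ has $f_a(i/n)\ge\Delta-O(\nu)$. For large $n$, this forces $a\in A$ and $|i/n-y_0|=O(\nu^{1/\kappa})$. Since $|I|/n\le\Lambda/k=o(\nu^{1/\kappa})$, we get $I\subseteq Z$ when $K$ is large enough. The inequality in (c) follows from $f_a\le\Delta$. ∎

### 3.2 The probability of a fluctuation

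Fix $1\le\lambda\le\Lambda-1$ and $0<c<\alpha$, and let $u=\lceil\lambda s\rceil$. A multiple $t$ of $h$ is *$(u,c)$-hot* if
$$\max_{a\in A}Y_a\big((t,t+u]\cap Z\big)\ge\sqrt c\,\nu u.$$
Only $N^{1+o(1)}$ points can be hot, since the window must meet $Z$. Points that are pairwise at least $u$ apart are hot independently. By Lemma 3(a,c), whp the following holds for all intervals:
$$(t,t+v]\text{ is unfair and }|v-u|\le h\quad\Longrightarrow\quad h\lfloor t/h\rfloor\text{ is }(u,c)\text{-hot}.\tag{3}$$

**Lemma 4.** *Let $t\le t'$ be multiples of $h$, and let $z=\min\{(t'-t)/u,1\}$. Then*
$$\Pr[t\text{ and }t'\text{ are both hot}]\le N^{-2\lambda c/(2-z)+o(1)}.$$
*In particular, a single point is hot with probability at most $N^{-\lambda c+o(1)}$.*

*Proof.* Fix a direction for each window and add the two sums. The result is a sum of independent centered variables, each bounded by 2. At most $(1-z)u$ tuples occur in both windows, and at most $2zu$ occur in exactly one. The variance is therefore at most
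$$V=(\sigma^2+o(1))\big(4(1-z)+2z\big)u=(\sigma^2+o(1))\,2(2-z)u.$$
If both sums reach the threshold, their total is at least $x=2\sqrt c\,\nu u=o(u)$. Bernstein's inequality bounds the probability by
$$\exp\left(-\frac{x^2}{2V+4x/3}\right)=\exp\left(-(1+o(1))\frac{2\lambda c\ln N}{2-z}\right).$$
There are at most $4\ell^2$ pairs of directions. ∎

For the lower bounds, we use a standard change of measure.

**Lemma 5.** *Fix an integer $T$, a step function $\varphi$ on $[0,T]$, and a tolerance $\theta>0$. If $(t,t+Ts]\subseteq J$, the event*
$$E_t:\quad\Big|Y_{a^*}((t,t+j])-\nu s\int_0^{j/s}\varphi\Big|\le\theta\nu s\quad\text{for all }0\le j\le Ts$$
*has probability at least $N^{-\int\varphi^2-o(1)}$.*

*Proof.* Let $P$ be the joint law of the two-valued variables $X^{a^*}_{t+j}$. Let $Q$ be the product law on the same values under which the $j$-th mean is $\nu\varphi(j/s)$. This law exists for large $n$, because the original probabilities are bounded away from 0 and 1.

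Under $Q$, the total variance is $O(s)=o(\nu^2s^2)$, so Kolmogorov's inequality gives $Q(E_t)\to1$. The relative entropy is
$$D(Q\|P)=(1+o(1))\sum_j\frac{\nu^2\varphi(j/s)^2}{2\sigma^2}=\Big(\int\varphi^2+o(1)\Big)\ln N.$$
The data-processing inequality gives $Q(E_t)\ln(1/P(E_t))\le D(Q\|P)+\ln2$, and the claim follows. ∎

## 4 Lower Bounds

### 4.1 One fluctuation forces a large bucket

**Theorem 6.** *Fix $0<\lambda<1/(2\alpha)$. Whp every $\varepsilon$-biased binning has a bucket larger than $\lambda s$.*

*Proof.* Choose $\theta>0$ so that $\eta=\sqrt\alpha+\theta$ satisfies $\eta^2(2\lambda+\theta)<1$. Apply Lemma 5 with $\varphi=\eta\mathbf 1_{[0,2\lambda+\theta]}$, $T=\lceil2\lambda+\theta\rceil$, and tolerance $\theta^2/4$. The interval $J$ contains $\Theta(N)$ disjoint windows of length $Ts$. Their events are independent and $\int\varphi^2<1$, so whp some $E_t$ occurs.

Suppose that all buckets are fair and have size at most $\lambda s$. Viewing buckets as real intervals, let $I$ be the union of those that meet $[t+\lambda s,\,t+(\lambda+\theta)s]$. Then $I$ is fair, $|I|\ge\theta s$, and $I\subseteq(t,t+(2\lambda+\theta)s]$. On $E_t$,
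$$Y_{a^*}(I)\ge\eta\nu|I|-\tfrac12\theta^2\nu s\ge(\sqrt\alpha+\theta/2)\,\nu|I|.$$
Lemma 3(b) now gives $\beta(I)>\varepsilon$, a contradiction. ∎

The smallest bucket has size at most $s$, so this proves the lower bound in part 3 of Theorem 1.

### 4.2 Several fluctuations force the boundaries to drift

**Theorem 7.** *The lower bounds in parts 2 and 4 of Theorem 1 hold whp.*

*Proof.* Fix an integer $m\ge2$ and constants $b\in(0,1)$ and $e>2\alpha m/(2m-1)$, to be specified later. Choose $\theta>0$ so small that
$$z=1/m+2\theta<1,\qquad\eta=\sqrt\alpha+3\theta,\qquad 2\eta^2/(2-z)<e.$$

**Barriers.** Apply Lemma 5 with $T=2$, tolerance $\theta$, and
$$\varphi=\frac{\eta}{2-z}\big(\mathbf 1_{[0,1]}+\mathbf 1_{[z,1+z]}\big).$$
This function satisfies $\int\varphi^2=2\eta^2/(2-z)$, and $\int_y^{y+1}\varphi=\eta$ for every $y\in[0,z]$.

Call $(t,t+2s]\subseteq J$ a *barrier* if $E_t$ occurs. For large $n$, this has probability at least $N^{-e}$. At a barrier, every position $x\in[t,t+zs]$ has $Y_{a^*}((x,x+s])\ge(\sqrt\alpha+\theta)\nu s$. By Lemma 3(a,b),
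$$\text{every bucket starting in }[t,t+zs]\text{ with deviation at most }h\text{ is unfair}.\tag{4}$$

**Closed stretches.** Take $\Theta(N^{1-b})$ disjoint *stretches* in $J$, each an interval of length $\lceil N^b\rceil s$. A stretch is *closed* if, for each $j=0,\dots,m-1$, it contains a barrier with $t\equiv\lfloor js/m\rfloor\pmod s$.

Divide a stretch into $m$ nearly equal parts. Part $j$ contains $\Theta(N^b)$ disjoint candidate windows with the $j$-th residue. Hence the stretches are closed independently, each with probability
$$\Omega\big(\min\{1,N^{b-e}\}^m\big).\tag{5}$$

We claim that, in any $\varepsilon$-biased binning, *the buckets meeting a closed stretch have total deviation greater than $h$*. Otherwise, their boundaries $x_0<\dots<x_r$ satisfy $|x_i-x_0-is|\le h$ for every $i$.

Modulo $s$, the $m$ arcs $[t,t+zs]$ cover the circle, with consecutive overlaps of at least $2\theta s-1>2h$. So, for one of these barriers, $[t+h,t+zs-h]$ contains a number $x_0+is$ with $i$ an integer. The barrier lies inside the stretch, so $0\le i<r$. Thus $x_i\in[t,t+zs]$, and the bucket $(x_i,x_{i+1}]$ is unfair by (4). This proves the claim.

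**Imbalance.** Suppose $\frac12<\alpha<1$, and take any $b\in(\gamma(\alpha),1)$. Choose $m$ with $\gamma_m(\alpha)<b$. We can then choose $e$ so that $me<1+(m-1)b$. By (5), the expected number of closed stretches tends to infinity, so whp one exists.

Every deviation is at most the imbalance $W$. If $W\le s/2$, then at most $2\lceil N^b\rceil+2$ buckets meet the closed stretch, and the claim gives
$$W>\frac{h}{2\lceil N^b\rceil+2}=sN^{-b-o(1)}.$$
This bound also holds if $W>s/2$. Now take $b$ close to $\gamma(\alpha)$.

**Price of fairness.** Suppose $\alpha<1$, and take any $b\in(\alpha,1)$. For large $m$, we can choose $e<b$. By (5), whp $\Omega(N^{1-b})$ stretches are closed.

Let each closed stretch charge $\min\{h,\big||B|-s\big|\}$ to every bucket $B$ that meets it. By the claim, each such stretch charges at least $h$ in total. A bucket meeting at most two stretches is charged at most twice its deviation. A bucket meeting $j\ge3$ stretches has deviation at least $(j-2)N^bs-s\ge jh$, so it is charged at most its deviation.

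The total deviation is therefore $\Omega(hN^{1-b})$, which gives $k\cdot\mathrm{PoF}^*\ge N^{1-b-o(1)}$. Now take $b$ close to $\alpha$. ∎

## 5 A Linear-time Algorithm

The algorithm has two integer parameters: a size $u\ge s$ and a slack $1\le w\le s/2$. It crosses the difficult regions with buckets of size exactly $u$. Between these regions, it uses sizes in $[s-w,s+w]$ to reach the residue that it needs next.

### 5.1 Step 1: Finding the difficult regions

A position $t$ is *bad* if some interval $(t,t+v]\subseteq(0,n]$ with $v\in[s-w,s+w]\cup\{u\}$ is unfair. Put
$$G=s\lceil s/w\rceil+2u.$$
We split the sorted list of bad positions into *clusters* wherever two consecutive entries are more than $G$ apart.

### 5.2 Step 2: Placing the boundaries

> **Algorithm 1:** $\mathrm{Steer}(u,w)$
>
> 1. Find the clusters. Fail if a bad position is within $G$ of $0$ or $n$.
> 2. For each cluster with extremes $t^-\le t^+$, find a residue $\rho$ modulo $u$ such that $(t,t+u]$ is fair for all $t\in[t^-,t^+]$ with $t\equiv\rho$. Fail if there is none.
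> 3. For each cluster, place a *run* of size-$u$ buckets from the last position $\le t^-$ with residue $\rho$ to the first position $>t^+$ with residue $\rho$.
> 4. Assign $q=\lfloor x'/s\rfloor-\lfloor x/s\rfloor$ buckets to each remaining *gap* $(x,x']$.
> 5. While there are fewer than $k$ buckets, increment $q$ for some gap with $q<\lfloor(x'-x)/(s-w)\rfloor$. Fail if there is none.
> 6. Split each gap into its $q$ buckets as evenly as possible.

**Lemma 8.** *Algorithm 1 takes $O(\ell n)$ time on sorted data. Suppose that lines 1 and 2 succeed, and that there are $C$ runs of total length $R$. If $u=s$ or $kw\ge2R+s$, the algorithm returns an $\varepsilon$-biased $k$-binning with imbalance at most $u-s+2w$. Its total deviation is at most $3R+s$, and at most $(C+1)s$ when $u=s$.*

*Proof.* *Time.* For $a=(l,\tau)$, put
$$P_a(t)=\tau\big(|(0,t]\cap\mathcal G_l|-t|\mathcal G_l|/n\big)-\varepsilon t.$$
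The interval $(t,t+v]$ is unfair exactly when $P_a(t+v)>P_a(t)$ for some $a$. Sliding-window maxima therefore find all bad positions in $O(\ell n)$ time. Line 2 marks the forbidden residues in $O(\ell(t^+-t^-+u))$ time per cluster, which sums to $O(\ell n)$. The other lines take linear time.

*Sizes and fairness.* Every gap has length $\Gamma\ge G-2u=s\lceil s/w\rceil$. Its initial count satisfies $q\ge s/w$ and $|\Gamma-qs|<s\le qw$. Thus $\Gamma/q\in[s-w,s+w]$, and line 5 preserves this. Gap buckets start at positions that are not bad, so they are fair. A run bucket starts either at a position that is not bad or at a position checked in line 2, so it is fair too. All sizes lie in $[s-w,\max\{u,s+w\}]$.

*Number of buckets.* Each run bucket advances $\lfloor x/s\rfloor$ by at least one, and by exactly one if $u=s$. A run of length $L$ advances it by at most $L/s+1$ and contains at least one bucket. Hence line 5 must add between $0$ and $R/s$ buckets, and none if $u=s$. If $kw\ge2R+s$, then $C\le R/s$ shows that the gaps alone have capacity at least
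$$\frac{n-R}{s-w}-(C+1)\ge k.$$
So line 5 succeeds.

*Deviation.* An evenly split gap has total deviation $|\Gamma-qs|$. This is initially less than $s$, and each increment adds at most $s$. The runs contribute at most $R$, and nothing if $u=s$. Summing gives both bounds. ∎

### 5.3 Success on random data

We first show that few separate fluctuations occur near one another.

**Lemma 9.** *Let $u=\lceil\lambda s\rceil$ and $c$ be as in Section 3.2, and fix $0<b<\lambda c$. There is a constant $M$ such that whp no interval of length $2sN^b$ contains $M$ hot points that are pairwise at least $u$ apart.*

*Proof.* There are $N^{1+o(1)}$ choices for the first point and $N^{b+o(1)}$ for each of the others. By independence and Lemma 4, the expected number of such configurations is at most $N^{1+(M-1)b-M\lambda c+o(1)}$. This tends to zero when $M$ is large enough. ∎

The next lemma shows that, at the level of exponents, the barriers of Section 4.2 are the most likely way to forbid all residues.

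**Lemma 10.** *Fix $\lambda\ge1$ with $\frac12<\lambda\alpha<1$, and fix $0<b<\gamma(\lambda\alpha)$. Let $u=\lceil\lambda s\rceil$. Whp, for every interval $H$ of length at most $sN^b$, the positions $t\in H$ for which $(t,t+u]$ is unfair miss some residue modulo $u$.*

*Proof.* By continuity, choose $c<\alpha$ so that $\mu=\lambda c$ satisfies $\mu>\frac12$ and $b<\gamma(\mu)\le\mu$. By Lemma 4, the expected number of pairs of hot points at a distance in $[u,2u]$ is at most $N^{1-2\mu+o(1)}$. So whp there is no such pair.

On this event, being at distance less than $u$ is an equivalence relation on hot points. Call its classes *spots*. Each spot has diameter less than $u$, and different spots are more than $2u$ apart.

Suppose that the starting positions of unfair windows in some $H$ cover every residue. By (3), they round down to hot points. These points belong to $m$ spots, where $1\le m<M$ by Lemma 9. Let $t_j\le t_j'$ be the extremes of the $j$-th spot, and put $z_j=(t_j'-t_j)/u<1$. The intervals $[t_j,t_j'+h)$ cover all $u$ residues, so
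$$\sum_{j=1}^mz_j\ge1-mh/u=1-o(1).$$

There are at most $N^{1+(m-1)b+o(1)}$ choices of such endpoints. For each choice, the windows belonging to different spots are disjoint. By Lemma 4, all the endpoints are hot with probability at most $N^{-S+o(1)}$, where the Cauchy–Schwarz inequality gives
$$S=\sum_{j=1}^m\frac{2\mu}{2-z_j}\ge\frac{2\mu m^2}{2m-\sum_jz_j}\ge\frac{2\mu m^2}{2m-1}-o(1).$$
The expected number of configurations with $m$ spots is thus at most
$$N^{\,1+(m-1)b-2\mu m^2/(2m-1)+o(1)}.$$
The limiting exponent is negative for $m=1$ because $\mu>\frac12$. It is negative for $m\ge2$ because $b<\gamma_m(\mu)$. A union bound over $m<M$ completes the proof. ∎

**Theorem 11.** *For suitable $u$ and $w$, Algorithm 1 whp attains all the applicable upper bounds in Theorem 1.*

*Proof.* If $\alpha>1$, take $u=s$, $w=1$, and $c\in(1,\alpha)$. By Lemma 4, whp there is no hot point. By (3), there is then no bad position, and the algorithm returns the equal-size binning.

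For $\alpha<1$, choose the parameters as follows.

*Case 1: $\alpha>\frac12$.* Fix $0<b_0<b<\gamma(\alpha)$. Let $\lambda=1$, $u=s$, and $w=\lceil sN^{-b_0}\rceil$. Then $G=O(sN^{b_0})$.

*Case 2: $\alpha\le\frac12$.* Fix $\lambda\in(\frac1{2\alpha},\frac1\alpha)$ and $0<b<\min\{\alpha,\gamma(\lambda\alpha)\}$. Let $u=\lceil\lambda s\rceil$ and $w=h$. Then $G=O(s\ln N)$.

In both cases, $w\le h$, $b<\alpha$, and $G=o(sN^b)$. Fix any $c\in(b,\alpha)$. By (3), every bad position rounds down to an $(s,c)$-hot or a $(u,c)$-hot point. A given point is hot in either sense with probability at most $N^{-c+o(1)}$.

There are at most $N^{b+o(1)}$ multiples of $h$ within $G+h$ of the two ends. Since $b<c$, line 1 succeeds whp.

By Lemma 9, applied to both window sizes, the bad positions in any interval of length $sN^b$ can be covered by $O(1)$ intervals of length $O(s)$. Their $G$-neighborhoods have total length $O(G)=o(sN^b)$. Therefore every cluster has diameter less than $sN^b$, and line 2 succeeds by Lemma 10.

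By Markov's inequality, whp there are at most $N^{1-c+o(1)}$ hot points. Different clusters give different hot points, and every position of a run is within $G$ of a bad position. Hence
$$C\le N^{1-c+o(1)},\qquad R\le GN^{1-c+o(1)}.$$

In Case 1, Lemma 8 gives $W\le2sN^{-b_0}+2$ and total deviation at most $sN^{1-c+o(1)}$.

In Case 2, $R\le sN^{1-c+o(1)}$ while $kw\ge sN/\ln N$, so Lemma 8 applies again. It gives $W\le(\lambda-1+o(1))s$ and the same bound on the total deviation.

Finally, take $c$ close to $\alpha$, and take $b_0$ close to $\gamma(\alpha)$ or $\lambda$ close to $1/(2\alpha)$, respectively. ∎

Theorems 6, 7, and 11 together prove Theorem 1.

## 6 Extension beyond One Attribute

With one attribute, bounded relative imbalance cannot remove the factor $\sqrt{\ln k}$ from the bias. With several attributes, we can publish boxes as joint buckets and choose their shapes. This removes the factor with no imbalance at all. The proof adapts the blocked-tile recursion of Angel et al. [3], in which tiles are available independently. Here, overlapping boxes share tuples.

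**Theorem 12.** *Suppose that each tuple has three independent continuous attributes, which are also independent of its group. Let $k\to\infty$ through powers of two, with $s\ge(\ln n)^3$. Whp, recursive axis-parallel cuts can partition the data into $k$ boxes, each with exactly $s$ tuples and bias $O(1/\sqrt s)$.*

*Proof.* We may assume that the attributes are uniform on $[0,1]^3$.

**Cells.** A level-$j$ cell will be a box containing $2^{2^j-1}s$ tuples. Let $L$ be the largest integer with $2^L-1\le\log_2k$. Cut the cube along the first attribute into level-$L$ cells, of which there are at most $2^{2^L}$. For $j\ge1$, a level-$j$ cell has $2^{2^{j-1}}$ children along each attribute, obtained by equal-size binning on that attribute.

A level-$0$ cell $B$ is *blocked* if $Y_a(B)\ge K\sqrt s$ for some direction $a$. A higher cell is blocked if it has a blocked child along each of the three attributes. By induction, an unblocked cell can be partitioned into unblocked level-$0$ cells. Whp these have bias at most $(K+1)/\sqrt s$. It remains to show that whp no level-$L$ cell is blocked.

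**Witnesses.** A blocked level-$L$ cell yields a ternary tree with $3^L$ blocked leaves, each with a direction. The number of possible witnesses of this kind is at most
$$2^{2^L}(2\ell)^{3^L}\prod_{j=1}^L2^{\,2^{j-1}3^{L-j+1}}\le(32\ell)^{3^L}.$$
Define the *shape* $d\in\mathbb Z^3$ of a leaf by letting $2^{d_i}$ be the product of its splitting factors along attribute $i$. The coordinates sum to $\log_2k$. The leaves of one witness have distinct shapes: after subtracting the initial cut, the binary digits of $d$ record which attribute was used at each level.

**Overlaps.** Whp every box of volume $V$ contains $nV+O(\sqrt{nV\ln n}+\ln n)$ tuples. This follows from Bernstein's inequality and a union bound over boxes with corners in $(\mathbb Z/n)^3$, after rounding an arbitrary box inward and outward. Condition on attributes with this property.

Since $s\ge(\ln n)^3$, the volume of each cell equals its fraction of the tuples up to a factor $1+O(1/\ln n)$. A leaf results from $O(\ln\ln n)$ splits, so its $i$-th side is at most $2\cdot2^{-d_i}$. Two leaves with shapes $d$ and $d'$ therefore share
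$$O\big(s\,2^{-\|d-d'\|_1/2}+\ln n\big)$$
tuples. The shapes in a witness are distinct, and $3^L=O((\ln n)^{1.6})$. Summing over ordered pairs of its leaves thus gives at most $K_0\,3^Ls$, for an absolute constant $K_0$.

This sum equals $\sum_in_i^2$, where $n_i$ is the number of leaves containing tuple $i$. Add the directional sums $Y_a(B)$ over all leaves. The contributions of different tuples are independent and centered, and that of tuple $i$ is bounded by $n_i$. If every leaf is blocked in its chosen direction, the total is at least $3^LK\sqrt s$. By Hoeffding's inequality, this has probability at most $\exp(-K^23^L/(2K_0))$. For a large constant $K$, the union bound over witnesses tends to zero. ∎

## 7 Discussions

### 7.1 Choosing $\varepsilon$ and the parameters

In setting (I), the knee can be read directly from the data. For any fixed $\delta>0$, choosing $\varepsilon=(1/\sqrt2+\delta)\beta_{\rm eq}$ whp gives $W^*\le sk^{-1/3}+2$. In setting (II), the same reduction applies only to the excess over $\Delta$. Letting $\alpha\to0$ in Theorem 1 shows that a threshold $\varepsilon\le\Delta$ requires unbounded relative imbalance, if it is feasible at all.

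The two costs behave differently at the knee. The exponent of the imbalance jumps there, but the exponent of the price of fairness does not. A small average deviation can therefore conceal buckets several times the intended size.

The algorithm need not know $\alpha$, $\Delta$, or $N$. The proof of Theorem 11 is unchanged if $w$ is rounded down to a power of two. For fixed $\delta\in(0,1)$, one can try all such $w$ and all $u=\lceil(1+\delta)^js\rceil$, and keep the best output for the desired cost. This adds a factor $O(\delta^{-1}\log^2n)$ to the running time.

### 7.2 Scope and Limitations

Our results are asymptotic in the number of buckets. They do not predict the costs for small values such as $k=3$, and we report no experiments. The guarantee for Algorithm 1 is probabilistic: its output is always valid, but it can fail on a feasible input. Setting (II) excludes populations in which a group's probability tends to zero in a tail, such as Gaussians with different means. The fine behavior at $\alpha=\frac12$ and the two-attribute version of Theorem 12 remain open.

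## 8 Related Work

**Fair binning.** The problem, both cost measures, and the empirical observation of a knee are due to Asudeh et al. [1]. Their dynamic program for $\varepsilon$-biased binning takes $O(n^2k)$ time, and their near-linear heuristic comes with no bound on its imbalance. Rathod et al. [2] study the trade-off empirically. Neither work determines how the optimal value depends on $\varepsilon$. FairHash [4] also seeks group parity across buckets, but it is free to choose the map that assigns tuples to them.

**Constrained partitioning.** Requiring each class to resemble the overall distribution is also the idea of $t$-closeness [5]. Lucertini et al. [6] study algorithms for minimizing the difference between the largest and smallest parts of a path. Choosing a favorable offset for a regular grid is the shifting idea of Hochbaum and Maass [7]. Our algorithm chooses offsets locally and interpolates between them.

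**Extremes of moving sums.** Erdős–Rényi laws and scan statistics describe the worst window of a random sequence [8, 9, 10], and the noise level $\nu$ is classical. For Gaussian moving sums, the probability of staying above a level for up to one window length goes back to Slepian [11]. The factor $2/(2-z)$ for a single barrier is the corresponding large-deviation cost. What is new here is the minimization over all nearly equal partitions, including the interaction between distant barriers that produces $\gamma$.

## 9 Conclusion

We determined the asymptotic cost of $\varepsilon$-biased binning on random samples. Small movements of the boundaries reduce the noise term of the bias by a factor of $\sqrt2$, and any further reduction forces a bucket that is larger by a constant factor. The same curve governs identically distributed groups and a broad class of differently distributed groups. A linear-time algorithm attains it after sorting.

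## References

[1] A. Asudeh, Z. Asoodeh, B. Asoodeh, and O. Asudeh. Unbiased binning for fairness-aware attribute representation. *PVLDB* 19, 2026. arXiv:2509.21785.

[2] A. Rathod, D. Chande, and H. Nagda. Auditing discriminatory patterns in mortgage lending through association rules and fair binning. arXiv:2606.12435, 2026.

[3] O. Angel, A. E. Holroyd, G. Kozma, J. Wästlund, and P. Winkler. The phase transition for dyadic tilings. arXiv:1107.2636.

[4] N. Shahbazi, S. Sintos, and A. Asudeh. FairHash: A fair and memory/time-efficient hashmap. *Proc. ACM Manag. Data* 2(3), 2024.

[5] N. Li, T. Li, and S. Venkatasubramanian. $t$-Closeness: Privacy beyond $k$-anonymity and $\ell$-diversity. *ICDE*, 2007.

[6] M. Lucertini, Y. Perl, and B. Simeone. Most uniform path partitioning and its use in image processing. *Discrete Appl. Math.* 42, 1993.

[7] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.

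[8] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[9] P. Deheuvels and L. Devroye. Limit laws of Erdős–Rényi–Shepp type. *Ann. Probab.* 15(4), 1987.

[10] Z. Kabluchko and Y. Wang. Limiting distribution for the maximal standardized increment of a random walk. arXiv:1211.3301.

[11] D. Slepian. First passage time for a particular Gaussian process. *Ann. Math. Statist.* 32, 1961.
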